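# An accelerated delayed weighted gradient algorithm whose complexity depends on the curvature seen by the gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Oviedo, Raydan and Secchin extended the delayed weighted gradient method (DWGM) to $\sigma$-strongly convex functions $f\in C^2$. They proved q-linear convergence when $\|\nabla f\|^2$ is also of class $C^2$. We give a modified extension that needs neither this extra hypothesis nor a line search. It reduces the gradient norm monotonically and q-linearly, and it coincides with DWGM on quadratics. Its complexity can be bounded without using the norm of the Hessian. Write $g=\nabla f$ and $H=\nabla^2f$, and suppose that $g^\top(I+H/\Lambda)^{-1}g\ge\theta\|g\|^2$ on an explicit ball around the minimizer. Here $\theta\le1/2$ is a parameter of the method, while $\sigma$ and $\Lambda\ge\sigma$ need not be known. Then $O(\theta^{-1}\sqrt{\Lambda/\sigma}\,\log(2/(\theta\varepsilon)))$ iterations reduce the gradient norm by a factor $\varepsilon$, apart from an additive term that is logarithmic in an initial step parameter. In particular, a bound on the Rayleigh quotient $g^\top Hg/\|g\|^2$ suffices for acceleration. For $\varepsilon\le\theta$, $\Lambda\ge1024\sigma$ and large dimension, we prove a matching lower bound for all deterministic methods, even those that use derivatives of every order.

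*MSC:* 65K05, 90C25, 90C60

*Keywords:* Gradient methods, Strongly convex functions, Acceleration, Worst-case complexity

## 1. Introduction

For a quadratic $f(x)=\frac12x^\top Ax-b^\top x$ with $A$ symmetric and positive definite (SPD), the delayed weighted gradient method of Oviedo [2] starts from $x_{-1}=x_0$ and computes

$$z_k=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{g_k^\top Ag_k}{\|Ag_k\|^2},\tag{1.1a}$$

$$x_{k+1}=x_{k-1}+\beta_k(z_k-x_{k-1}),\qquad \beta_k=\frac{g_{k-1}^\top(g_{k-1}-r_k)}{\|g_{k-1}-r_k\|^2},\tag{1.1b}$$

where $g_k=\nabla f(x_k)$ and $r_k=\nabla f(z_k)$. Andreani and Raydan [3] showed that $x_k$ minimizes $\|\nabla f\|$ over $x_0+\mathcal K_k$, where $\mathcal K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}$.

Andreani, Oviedo, Raydan and Secchin [1] carried (1.1) over to $\sigma$-strongly convex functions by means of a line search on $\varphi=\frac12\|\nabla f\|^2$. A variant that computes both step-sizes together appears in [4]. The main result of [1], Theorem 2.2, assumes that $f$ and $\varphi$ are of class $C^2$. For suitable tolerances and the undamped step, it guarantees that each iteration decreases $\|g_k\|^2$ by a fraction of order $\min\{\sigma^2/M^2,\sigma^2/L_\varphi\}$. Here $M$ bounds the Hessian of $f$ and $L_\varphi$ is a Lipschitz constant of $\nabla\varphi$.

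Better bounds are known for other methods. If $\nabla f$ is $L$-Lipschitz, acceleration [5] leads to $O(\sqrt{L/\sigma}\log(1/\varepsilon))$ gradient evaluations. Lan, Ouyang and Zhang [6] attain this bound for the gradient norm without knowing $L$ or $\sigma$. Karimi and Vavasis [7] combine an accelerated rate with conjugate gradient behavior on quadratics. More recent work lets the Hessian grow with the gradient [8–11], or adapts to an unknown degree of smoothness [12]. All these results control the variation of the gradient in every direction. Mishkin et al. [13] use only the smoothness between points visited by the method, so their bounds depend on the trajectory.

DWGM uses the Hessian only through its product with the gradient. It is therefore natural to ask whether the curvature in other directions must enter the complexity at all. We show that it need not. With $g=\nabla f$ and $H=\nabla^2f$, consider the condition

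$$g(x)^\top\bigl(I+H(x)/\Lambda\bigr)^{-1}g(x)\ \ge\ \theta\,\|g(x)\|^2.\tag{1.2}$$

By the Cauchy–Schwarz inequality, it holds with $\theta=1/2$ if $g^\top Hg\le\Lambda\|g\|^2$. It also holds if a fraction $2\theta$ of $\|g\|^2$ lies in eigenspaces of $H$ with eigenvalues at most $\Lambda$, however large the other eigenvalues are.

For strongly convex $f\in C^2$ we construct an extension of DWGM with the following properties.

- It converges q-linearly, with a decrease of order $\sigma/M$ per iteration and no hypothesis on $\varphi$.
- If (1.2) holds on a ball around the minimizer, its complexity is $\theta^{-1}\sqrt{\Lambda/\sigma}$ times logarithmic terms (Theorem 2.2).
- No deterministic method improves this joint dependence on $\theta$ and $\Lambda/\sigma$ in large dimension (Theorem 3.1).

We know of no earlier accelerated bound under (1.2), or under a pointwise bound on the Rayleigh quotient alone. Our results concern a modified algorithm, and we do not claim them for the algorithm of [1].

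The new ingredients are Lemma 2.1, which turns the pointwise condition (1.2) into an inequality for proximal subproblems, and the functions built in Section 3. The rest of the design uses known ideas, which we credit as they appear. The form of the bound resembles that of accelerated stochastic gradient methods under the strong growth condition [20], where a Lipschitz gradient is assumed.

Section 2 presents and analyzes the algorithm. Section 3 proves the lower bound, and Section 4 contains final comments.

**Notation.** $\|\cdot\|$ is the Euclidean or the spectral norm, and $B(x,R)$ is a closed ball. The minimizer of $f$ is $x^*$, $f^*=f(x^*)$, and $H_k=H(x_k)$.

## 2. An accelerated extension of DWGM for strongly convex functions

We wish to minimize a $\sigma$-strongly convex function $f\in C^2(\mathbb R^n)$. We make two changes to the scheme of [1].

First, in the Armijo test we replace the Hessian term by a secant. A gradient step $z_k$, with $r_k=g(z_k)$, is accepted if

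$$\|r_k\|^2\le\|g_k\|^2-\gamma\,g_k^\top(g_k-r_k),\tag{2.1}$$

where $\gamma\in(0,1)$. Second, each iteration receives one more candidate point from an auxiliary process. The DWGM steps provide q-linear convergence and finite termination on quadratics. The auxiliary process provides the worst-case bound. Safeguarding a Krylov-type method with an accelerated one is in the spirit of [7].

Fix $\theta\in(0,1/2]$, and put $\eta=2^{-11}\theta$ and $J=\lceil2^{19}/\theta\rceil$. The basic operation of the auxiliary process averages short gradient steps to approximate a proximal step of length $T$. Its first test is a relative error criterion of the type introduced by Solodov and Svaiter [14].

---

**Algorithm 1** $\mathrm{Average}(c,T)$

1. Set $u_0=c$ and $u_{j+1}=u_j-\eta\,(u_j+Tg(u_j)-c)$ for $j=0,\dots,J-1$.
2. Compute
$$\bar u=\frac1J\sum_{j<J}u_j,\quad p=\frac1J\sum_{j<J}g(u_j),\quad \delta=\frac1J\sum_{j<J}g(u_j)^\top(u_j-\bar u),\quad e=\delta+\frac{\|\bar u+Tp-c\|^2}{2T}.$$
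3. If $e\le T\|p\|^2/16$ and $\theta\|g(c)\|\le34\|p\|$, return $(\bar u,p)$. Otherwise *fail*.

---

We call $c$ the *center* of the call. A cycle consists of $2N$ calls. Its first half is an accelerated inexact proximal method, as in Monteiro and Svaiter [15]. Its second half converts a small function gap into a small gradient, and is an inexact counterpart of the methods in [16,17]. The idea of joining two such halves comes from [18].

---

**Algorithm 2** $\mathrm{Cycle}(y,T,N)$. The cycle stops and *fails* as soon as a call fails.

1. Set $a\leftarrow y$, $v\leftarrow y$, $q\leftarrow0$.
2. For $i=1,\dots,N$:
$$c\leftarrow\tfrac{i-1}{i+1}a+\tfrac2{i+1}v,\qquad(a,p)\leftarrow\mathrm{Average}(c,T),\qquad v\leftarrow v-\tfrac{iT}4p.$$
3. For $j=N+3,N+2,\dots,4$:
$$c\leftarrow a-\tfrac{(j-4)T}4q,\qquad(a,p)\leftarrow\mathrm{Average}(c,T),\qquad q\leftarrow q+\tfrac2{j+1}(p-q).$$
4. Return $(a,p)$.

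---

The *auxiliary process* runs cycles one after another and adjusts their parameters by guessing and checking, as in [6]. It starts with

$$(y,\rho,T,N)=(x_0,\|g_0\|,T_0,1),\qquad 0<T_0\le1/\sigma.$$

The default choice $T_0=\|g_0\|^2/(g_0^\top H_0g_0)$ meets this requirement without knowledge of $\sigma$. Before each cycle, if the current iterate $x_k$ of Algorithm 3 below has $\|g_k\|<\rho$, the process sets $(y,\rho)\leftarrow(x_k,\|g_k\|)$. It then runs $\mathrm{Cycle}(y,T,N)$ and applies one of three rules.

- **(a)** If the cycle fails, set $T\leftarrow T/4$ and $N\leftarrow2N$.
- **(b)** If it returns $\|p\|>\rho/2$, set $T\leftarrow4T$ when $N=1$, and $N\leftarrow2N$ otherwise.
- **(c)** If it returns $\|p\|\le\rho/2$, set $y\leftarrow a$ and $\rho\leftarrow\rho/2$.

---

**Algorithm 3** Accelerated DWGM for strongly convex functions

**Require:** $x_0$ with $g_0\ne0$, $\gamma\in(0,1)$, $\theta\in(0,1/2]$, $T_0$. Set $x_{-1}=x_0$, $g_{-1}=g_0$, $\tau=g_0^\top H_0g_0/\|H_0g_0\|^2$ and $k=0$.

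**While** $g_k\neq0$:

1. Set $w_k=H_kg_k$, $\alpha_k=g_k^\top w_k/\|w_k\|^2$, $z_k=x_k-\alpha_kg_k$ and $r_k=g(z_k)$.
2. If (2.1) fails, reset $z_k=x_k-\tau g_k$ and $r_k=g(z_k)$.
3. If (2.1) still fails, set $\tau\leftarrow\tau/2$, $z_k=x_k$ and $r_k=g_k$.
4. Compute $\beta_k$ as in (1.1b), with $\beta_k=1$ if $r_k=g_{k-1}$. Set $\tilde x_k=x_{k-1}+\beta_k(z_k-x_{k-1})$.
5. Advance the auxiliary process by one gradient evaluation, and let $\xi_k$ be the point evaluated.
6. Let $x_{k+1}$ be the first of $\tilde x_k,z_k,\xi_k$ with the smallest gradient norm. Set $k\leftarrow k+1$.

---

### 2.1. Convergence analysis of Algorithm 3

Our only hypothesis is the first of the two used in [1].

**H1** $f$ is twice continuously differentiable and $\sigma$-strongly convex.

Under H1 we have $\|x-x^*\|\le\|g(x)\|/\sigma$, so

$$M=\max\{\|H(x)\|:\ \|g(x)\|\le\|g_0\|\}$$

is finite. We call $\Lambda\ge\sigma$ *admissible* if (1.2) holds at every point of

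$$\mathcal B=B\bigl(x^*,\ 2^{15}\|g_0\|/(\sigma\sqrt\theta)\bigr).$$

Since $\theta\le1/2$, the value $\max_{\mathcal B}\|H\|$ is admissible. Admissibility therefore defines a constant and does not restrict $f$. If the algorithm stops, we regard all later gradients as zero.

**Theorem 2.1.** *Under H1, Algorithm 3 is well defined. An iteration uses at most four gradients, one Hessian–vector product and no function values. The number of stored vectors is bounded by a universal constant.*

**Proof.** If $g_k\ne0$, then $w_k\ne0$ by H1, and step 4 never divides by zero. The auxiliary process divides only by positive parameters. Steps 1, 2, 5 and 6 need at most one new gradient each. Finally, $\bar u$, $p$ and $\delta=J^{-1}\sum_j g(u_j)^\top u_j-p^\top\bar u$ are obtained from running sums. □

Given $c$ and $T>0$, define

$$\zeta(x)=x+Tg(x)-c.$$

This map is a 1-strongly monotone $C^1$ diffeomorphism of $\mathbb R^n$. Its zero $\hat c$ is the proximal point of $c$, and we put $D=\|c-\hat c\|=T\|g(\hat c)\|$. Monotonicity of $g$ gives $(c-\hat c)^\top(\hat c-x^*)\ge0$, and hence

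$$\|\hat c-x^*\|^2+D^2\le\|c-x^*\|^2.\tag{2.2}$$

Condition (1.2) gives no bound on the Hessian along a segment. In the next lemma we integrate instead along the curve that $\zeta$ maps to a segment, which amounts to using Minty's parametrization [24].

**Lemma 2.1.** *Assume H1, let $T\le1/\Lambda$, and suppose that (1.2) holds on $B(\hat c,5D/\sqrt\theta)$. Then every $x\in B(\hat c,D)$ satisfies*

$$\theta\|\zeta(x)\|^2\le21\bigl(\zeta(x)^\top(x-\hat c)+D^2\bigr)\qquad\text{and}\qquad\|\zeta(x)\|\le25D/\theta.\tag{2.3}$$

**Proof.** We may assume $x\ne\hat c$, so that $D>0$ and $\zeta(x)=s_1u$ with $s_1>0$ and $\|u\|=1$. For $0\le s\le s_1$ define

$$x(s)=\zeta^{-1}(su),\qquad Q_s=\bigl(I+TH(x(s))\bigr)^{-1},\qquad\psi(s)=u^\top(x(s)-\hat c).$$

Then $\psi'(s)=u^\top Q_su>0$, so $0\le\psi(s)\le\psi(s_1)\le D$. By strong monotonicity,

$$\|x(s)-\hat c\|^2\le s\psi(s).$$

Consequently (1.2) holds at $x(s)$ for all $s\le\bar s:=\min\{s_1,25D/\theta\}$.

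Fix such an $s$. We have $Tg(x(s))=su+b$, where $b=c-x(s)$ satisfies $\|b\|\le D+\sqrt{s\psi(s)}$. Write $\|v\|_s=(v^\top Q_sv)^{1/2}$. Since $(I+H(x(s))/\Lambda)^{-1}\preceq Q_s\preceq I$, condition (1.2) gives

$$\sqrt\theta\,(s-\|b\|)\le\sqrt\theta\,\|su+b\|\le\|su+b\|_s\le s\sqrt{\psi'(s)}+\|b\|.$$

Thus $\sqrt\theta\,s\le s\sqrt{\psi'}+2\sqrt{s\psi}+2D$. By the Cauchy–Schwarz inequality,

$$\theta s^2\le7\,(s^2\psi'+2s\psi+D^2)=7\bigl((s^2\psi)'+D^2\bigr).$$

Integrating over $[0,\bar s]$ and multiplying by $3/\bar s$, we obtain

$$\theta\bar s^2\le21\bigl(\bar s\,\psi(\bar s)+D^2\bigr).$$

If $\bar s=25D/\theta$, the left side equals $625D^2/\theta$ while the right side is at most $546D^2/\theta$. Hence $\bar s=s_1<25D/\theta$, and (2.3) follows. □

The output of Algorithm 1 defines an affine minorant of $f$. Averaging the inequalities $f(x)\ge f(u_j)+g(u_j)^\top(x-u_j)$ and using Jensen's inequality, we get

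$$f(x)\ge f(\bar u)-\delta+p^\top(x-\bar u)\qquad\text{for all }x.\tag{2.4}$$

This is the transportation formula for approximate subgradients (see, e.g., [19]). Taking $x=\bar u$ shows that $0\le\delta\le e$.

**Lemma 2.2.** *Assume H1. If (2.3) holds on $B(\hat c,D)$, then $\mathrm{Average}(c,T)$ does not fail.*

**Proof.** Put $\zeta_j=\zeta(u_j)$ and $E_j=\zeta_j^\top(u_j-\hat c)\ge\|u_j-\hat c\|^2$. If $u_j\in B(\hat c,D)$, then (2.3) and $21\eta\le\theta$ give

$$\|u_{j+1}-\hat c\|^2\le\|u_j-\hat c\|^2-\eta E_j+\eta D^2\le D^2.$$

By induction, all $u_j$ lie in $B(\hat c,D)$. Summing the first inequality and using $\eta J\ge2^8$, we find $J^{-1}\sum_jE_j\le2D^2$. Then (2.3) yields $J^{-1}\sum_j\|\zeta_j\|^2\le63D^2/\theta$.

Next we use $Tg(u_j)=\zeta_j-(u_j-c)$ and the identity

$$2\eta\,\zeta_j^\top(u_j-\bar u)=\|u_j-\bar u\|^2-\|u_{j+1}-\bar u\|^2+\eta^2\|\zeta_j\|^2.$$

They give

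$$T\delta=\frac1J\sum_{j<J}\Bigl(\zeta_j^\top(u_j-\bar u)-\|u_j-\bar u\|^2\Bigr)\le\frac{4D^2}{2\eta J}+\frac{63\eta D^2}{2\theta}\le(2^{-7}+2^{-6})D^2.$$

Also, $\bar u+Tp-c=(u_0-u_J)/(\eta J)$ has norm at most $2^{-7}D$. Therefore $Te\le D^2/32$.

By (2.4) at $x=\hat c$ and convexity, $(p-g(\hat c))^\top(\bar u-\hat c)\ge-\delta$. Since $\bar u+Tp-c=(\bar u-\hat c)+T(p-g(\hat c))$, it follows that

$$T^2\|p-g(\hat c)\|^2\le\|\bar u+Tp-c\|^2+2T\delta=2Te\le D^2/16.$$

Hence $T\|p\|\ge3D/4$, and so $e\le T\|p\|^2/18$. Finally, $\theta T\|g(c)\|=\theta\|\zeta(c)\|\le25D\le34T\|p\|$. □

The analysis of a cycle uses only convexity and the first test of Algorithm 1.

**Lemma 2.3.** *Assume H1, let $T>0$, and put $R=\|y-x^*\|$. Every center used by $\mathrm{Cycle}(y,T,N)$, including that of a failing call, lies in $B(x^*,34R)$. If the cycle does not fail, it returns $p$ with*

$$\|p\|\le80R/(TN^2).$$

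**Proof.** Consider a call that does not fail, and put $d=\bar u-c$. Then $\|d\|\le T\|p\|+\sqrt{2Te}\le\frac32T\|p\|$, and (2.4) can be rewritten as

$$f(\bar u)\le f(x)+p^\top(c-x)-\frac T2\|p\|^2-\frac{\|d\|^2}{2T}+e\qquad\text{for all }x.\tag{2.5}$$

All sums below range over the calls completed without failure.

*First half.* Index the variables by $i$, with $a_0=v_0=y$, and let $A_i=i(i+1)T/8$. Then

$$A_i-A_{i-1}=\frac{iT}4,\qquad A_ic_i=A_{i-1}a_{i-1}+\frac{iT}4v_{i-1}.$$

Add (2.5) at $x=a_{i-1}$, with weight $A_{i-1}$, to (2.5) at $x=x^*$, with weight $iT/4$. Using $e\le T\|p_i\|^2/16$ and $\frac12(iT/4)^2\le\frac7{16}A_iT$, we obtain

$$A_i(f(a_i)-f^*)+\tfrac12\|v_i-x^*\|^2+\frac{i(i+1)}{16}\|d_i\|^2\le A_{i-1}(f(a_{i-1})-f^*)+\tfrac12\|v_{i-1}-x^*\|^2.$$

Thus $\|v_i-x^*\|\le R$ and $\sum i(i+1)\|d_i\|^2\le8R^2$. The Cauchy–Schwarz inequality gives $\sum\|d_i\|\le\sqrt8R$. Each $c_i$ is a convex combination of $a_{i-1}$ and $v_{i-1}$, and $a_i=c_i+d_i$. So all these points lie in $B(x^*,4R)$. If the first half is completed, then

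$$f(a_N)-f^*\le4R^2/(TN^2).\tag{2.6}$$

*Second half.* Now let $a_j,q_j$ denote the values of $a,q$ before step $j$. Let $p_j,d_j,\delta_j,e_j$ belong to the call made in that step, and put $b_j=p_j-q_j$ and $h_j=(j-4)T/4$.

We define affine functions $\ell_j\le f$ with gradient $q_j$. Let $\ell_{N+3}\equiv f^*$. Let $\ell_{j-1}$ be the convex combination of $\ell_j$ and the minorant (2.4) of step $j$, with weights $\frac{j-1}{j+1}$ and $\frac2{j+1}$. Put $\Gamma_j=f(a_j)-\ell_j(a_j)\ge0$.

We have $a_{j-1}-a_j=d_j-h_jq_j$. Apply (2.5) at $x=a_j$, together with $-q_j^\top d_j-\|d_j\|^2/(2T)\le T\|q_j\|^2/2$. This gives

$$\begin{aligned}f(a_{j-1})-\ell_j(a_{j-1})&\le\Gamma_j-h_jb_j^\top q_j+\tfrac T2\bigl(\|q_j\|^2-\|p_j\|^2\bigr)+e_j\\&=\Gamma_j-\tfrac{jT}4b_j^\top q_j-\tfrac T2\|b_j\|^2+e_j.\end{aligned}$$

The new minorant has gap $\delta_j\le e_j$ at $a_{j-1}$, and $e_j\le\frac T8(\|q_j\|^2+\|b_j\|^2)$. Hence

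$$\Gamma_{j-1}\le\frac{j-1}{j+1}\Bigl(\Gamma_j-\frac{jT}4b_j^\top q_j-\frac T2\|b_j\|^2\Bigr)+\frac T8\bigl(\|q_j\|^2+\|b_j\|^2\bigr).$$

Let $W_j=\dfrac{16\Gamma_j}{Tj(j+1)}+\|q_j\|^2$. Since $q_{j-1}=q_j+\frac2{j+1}b_j$, the terms in $b_j^\top q_j$ cancel, and

$$W_{j-1}\le W_j+\frac{2\|q_j\|^2}{j(j-1)}-\Bigl(\frac8{j(j+1)}-\frac4{(j+1)^2}-\frac2{j(j-1)}\Bigr)\|b_j\|^2.$$

For $j\ge4$ this implies

$$W_{j-1}+\frac{2\|b_j\|^2}{3j(j+1)}\le\Bigl(1+\frac2{j(j-1)}\Bigr)W_j.$$

The product of the factors on the right is at most $\exp(2/3)<2$. By (2.6), $W_{N+3}\le\omega^2$ with $\omega=8R/(TN(N+3))$. Therefore

$$\|q_j\|^2\le2\omega^2,\qquad\sum_j\frac{\|b_j\|^2}{j(j+1)}\le3\omega^2.\tag{2.7}$$

If the cycle is completed, then $\|p_4\|\le(\sqrt2+\sqrt{60})\,\omega\le80R/(TN^2)$.

It remains to locate the centers. We have $\sum h_j\le TN^2/8$ and $\sum j(j+1)\le\frac54N(N+3)^2$, even when all $N$ steps are counted. So (2.7) gives

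$$\sum h_j\|q_j\|\le\sqrt2R,\qquad T\sum\|q_j\|\le3R,\qquad T\sum\|b_j\|\le16R,$$

where the first sum may include the step of a failing call. The total displacement in the second half is thus at most $\sqrt2R+\frac32\cdot19R<30R$. □

We can now state the main result.

**Theorem 2.2.** *Assume H1 and let $\{x_k\}$ be generated by Algorithm 3. There is a universal constant $C$ for which the following statements hold.*

*(i) The sequence $\{\|g_k\|\}$ is nonincreasing and converges q-linearly to zero. More precisely,*

$$\|g_{k+1}\|^2\le\Bigl(1-\frac{\gamma\sigma}{2M}\Bigr)\|g_k\|^2$$

*for all but at most $\lceil\log_2(M/\sigma)\rceil$ indices $k$.*

*(ii) For every admissible $\Lambda$ and every $\varepsilon\in(0,1)$, we have $\|g_k\|\le\varepsilon\|g_0\|$ whenever*

$$k\ge\frac C\theta\Bigl(\sqrt{\frac\Lambda\sigma}\,\log\frac2{\theta\varepsilon}+\log\frac1{\sigma T_0}\Bigr).$$

*(iii) Take $\theta=1/2$ and the default $T_0$. If $g^\top Hg\le\Lambda\|g\|^2$ on $\mathcal B$, then for every $\varepsilon\in(0,1)$ we have $\|g_k\|\le\varepsilon\|g_0\|$ whenever $k\ge C\sqrt{\Lambda/\sigma}\,\log(2/\varepsilon)$.*

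**Proof.** If a step of size $\alpha$ passes (2.1), then strong convexity gives $\|r_k\|^2\le(1-\gamma\alpha\sigma)\|g_k\|^2$. If both trial steps fail, then $r_k=g_k$. Since $\|g_{k+1}\|\le\|r_k\|$, the gradient norms are nonincreasing. In particular $\sigma H_k\preceq H_k^2\preceq MH_k$, so $\alpha_k\in[1/M,1/\sigma]$.

We claim that every step size $\alpha\in(0,1/M]$ passes (2.1). The function $s\mapsto\|g(x_k-sg_k)\|^2$ has a negative derivative at $0$. Let $s^*\in(0,\infty]$ be the first positive $s$ at which it returns to its initial value. For $0<\alpha\le\min\{s^*,1/M\}$, we have

$$r:=g(x_k-\alpha g_k)=(I-\alpha\bar H)g_k,\qquad\sigma I\preceq\bar H\preceq MI,$$

where $\bar H$ is the average Hessian on the segment. Hence $\|r\|^2\le g_k^\top r<\|g_k\|^2$. This shows that $s^*>1/M$, and it implies (2.1).

Initially $\tau\in[1/M,1/\sigma]$, and $\tau$ is halved only when $\tau>1/M$. So it is halved at most $\lceil\log_2(M/\sigma)\rceil$ times and never drops below $1/(2M)$. This proves (i).

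For (ii), we first show that at the start of each cycle

$$\rho\le\|g_0\|,\qquad\|y-x^*\|\le100\rho/\sigma,\qquad\sigma TN^2\le64000.\tag{2.8}$$

These inequalities hold initially. They are preserved by rule (a) and by the reset $(y,\rho)\leftarrow(x_k,\|g_k\|)$.

If rule (b) applies, Lemma 2.3 gives $\rho/2<8000\rho/(\sigma TN^2)$. Thus $\sigma TN^2<16000$ before the update, which multiplies this quantity by four.

If rule (c) applies, then (2.4) at $x=x^*$ gives

$$\frac\sigma2\|a-x^*\|^2\le\|p\|\,\|a-x^*\|+\frac T{16}\|p\|^2.$$

Hence $\sigma\|a-x^*\|\le(1+\sqrt{1+\sigma T/8}\,)\|p\|\le100\cdot\rho/2$. This establishes (2.8).

By (2.8), Lemma 2.3 and (2.2), the ball $B(\hat c,5D/\sqrt\theta)$ of every call lies within distance $6\cdot3400\,\|g_0\|/(\sigma\sqrt\theta)$ of $x^*$, and so it is contained in $\mathcal B$. By Lemmas 2.1 and 2.2, a cycle can fail only if $T>1/\Lambda$.

The first increase of $N$ is due to rule (a), and afterwards $T$ changes only by rule (a). Thus $T>1/(4\Lambda)$ whenever $N>1$. By (2.8), we always have

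$$N\le\bar N:=506\sqrt{\Lambda/\sigma}.$$

Let $S=\lceil\log_2(34/(\theta\varepsilon))\rceil$. We count the iterations up to the $S$th application of rule (c). A cycle takes at most $2NJ$ iterations and is of one of three kinds.

- The cycles that double $N$ have values of $N$ that add up to at most $\bar N$.
- The cycles that multiply $T$ by four have $N=1$ and precede every reduction of $T$. By (2.8), there are at most $\log_4(64000/(\sigma T_0))$ of them.
- The remaining cycles end with rule (c).

The count is therefore at most

$$2J\Bigl((S+1)\bar N+\log_4\frac{64000}{\sigma T_0}\Bigr).$$

At the $S$th application of rule (c) we have $\|p\|\le2^{-S}\|g_0\|$. By the second test of Algorithm 1, the last center $c$ satisfies $\|g(c)\|\le34\|p\|/\theta\le\varepsilon\|g_0\|$. This center is one of the points $\xi_k$. Step 6 and monotonicity now give (ii).

In case (iii), $\Lambda$ is admissible, and $T_0\ge1/\Lambda$ because $x_0\in\mathcal B$. Then $\log(1/(\sigma T_0))\le\sqrt{\Lambda/\sigma}$, and (iii) follows from (ii) after enlarging $C$. □

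**Remark 2.1.** Item (iii) can be expressed in terms of the second hypothesis of [1]. Suppose that $\varphi\in C^2$ and $\|\nabla^2\varphi\|\le L_\varphi$ on $\mathcal B$. The flow $\dot x=-g(x)$ stays in $\mathcal B$. Along it, $G(t)=g(x(t))$ has nonincreasing norm and satisfies $\dot G=-HG=-\nabla\varphi$ and $\ddot G=(\nabla^2\varphi)\,G$. Taylor's formula gives

$$t\|\dot G(0)\|\le(2+L_\varphi t^2/2)\|G(0)\|.$$

With $t=2/\sqrt{L_\varphi}$ we get $\|Hg\|\le2\sqrt{L_\varphi}\|g\|$ on $\mathcal B$. So Algorithm 3 needs $O((L_\varphi/\sigma^2)^{1/4}\log(2/\varepsilon))$ iterations. In the bound of [1], where the Lipschitz constant is measured on a different compact set, the ratio $L_\varphi/\sigma^2$ appears to the first power.

**Remark 2.2.** The constant in (iii) can be arbitrarily smaller than $M$. On $\mathbb R^2$, let $b\ge0$ be smooth and supported in the disc $B((1,0),1/2)$, with $b(1,0)=1$. For $0<\nu\le1$ put

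$$f_\nu(s,t)=\tfrac12(s^2+t^2)+\mu\,b(s,t)\,\chi(t),\qquad\chi(t)=(t^2+\nu^2)^{3/4}.$$

For a small fixed $\mu>0$, the Hessian differs from $I+\mu b\chi''\operatorname{diag}(0,1)$ by a matrix of norm at most $1/2$, uniformly in $\nu$. Hence H1 holds with $\sigma=1/2$, and $x^*=0$. On the disc,

$$\|g\|\ge\tfrac14,\qquad0\le\chi''\le\tfrac32(t^2+\nu^2)^{-1/4},\qquad|\partial_tf_\nu|=O\bigl((t^2+\nu^2)^{1/4}\bigr).$$

So $g^\top Hg/\|g\|^2$ is bounded on $\mathbb R^2\setminus\{0\}$, uniformly in $\nu$. At $x_0=(1,0)$, however, the gradient stays bounded and $\|H\|\to\infty$ as $\nu\to0$. The Lipschitz constant of the gradient and the gradient-dependent Hessian bounds of [8–11] therefore diverge on this family, while the bound in (iii) does not.

**Remark 2.3.** The proof of (ii) uses admissibility only through (2.3). Thus (ii) also holds for any $\Lambda\ge\sigma$ such that

$$\|g(x)-g(x')\|\le\Lambda\|x-x'\|+\sqrt{10/\theta}\,\|g(x')\|\qquad\text{for all }x,x'\in\mathcal B.$$

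Indeed, for $T\le1/\Lambda$ this gives $\|\zeta(x)\|\le2\|x-\hat c\|+\sqrt{10/\theta}\,D$, which implies (2.3).

The safeguards do not disturb the method on quadratics.

**Theorem 2.3.** *If $f(x)=\frac12x^\top Ax-b^\top x$ with $A$ SPD, then Algorithm 3 generates the iterates (1.1), for every allowed choice of $\gamma$, $\theta$ and $T_0$.*

**Proof.** We show by induction that $x_0,\dots,x_k$ are the DWGM iterates and that $\xi_l\in x_0+\mathcal K_l$ for $l<k$. The step $\alpha_k$ satisfies $\|g_k\|^2-\|r_k\|^2=g_k^\top(g_k-r_k)>0$, so it passes (2.1). Hence $\tilde x_k$ is the next DWGM iterate.

The point $\xi_k$ equals some $x_i$ with $i\le k$, plus a linear combination of the gradients $g(\xi_l)\in\mathcal K_{l+1}$ with $l<k$. So $\xi_k\in x_0+\mathcal K_k$. By [3], $\tilde x_k$ minimizes $\|g\|$ over $x_0+\mathcal K_{k+1}$, which contains $z_k$ and $\xi_k$. Step 6 therefore selects $\tilde x_k$. □

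## 3. A matching lower bound

In this section a *method* is a deterministic rule that queries $x_0$ first and chooses each further query point from the previous answers. An answer consists of the value and all derivatives of $f$ at the query point. The method may know $\sigma$, $\Lambda$ and $\theta$.

**Theorem 3.1.** *Let $0<\theta\le1/2$, $\Lambda\ge1024\sigma$ and $0<\varepsilon<1$, and let $n$ be sufficiently large. For every method there are a starting point $x_0$ and a $\sigma$-strongly convex $f\in C^\infty(\mathbb R^n)$, satisfying (1.2) everywhere, such that $\|g\|>\varepsilon\|g_0\|$ at each of the first*

$$\Bigl\lfloor\frac{2^{-15}}\theta\sqrt{\frac\Lambda\sigma}\,\log\frac1\varepsilon\Bigr\rfloor$$

*query points. If $\theta=1/2$, one can take $f$ with $H\preceq\Lambda I$.*

For $\varepsilon\le\theta$ and $T_0=1/\Lambda$, Theorem 2.2(ii) gives an upper bound of the same order. In this range the worst-case complexity under (1.2) is therefore

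$$\Theta\bigl(\theta^{-1}\sqrt{\Lambda/\sigma}\,\log(1/\varepsilon)\bigr).$$

Theorem 2.2(iii) is likewise of optimal order for $\varepsilon\le1/2$. For fixed $\theta$, a lower bound of this order is classical for first-order methods [21]. The new point is that the factors $\theta^{-1}$ and $\sqrt{\Lambda/\sigma}$ multiply.

We use the resisting oracle of Nemirovski and Yudin [21], with locally smoothed maxima as in [22]. A related strongly convex construction appears in [23]. We replace each coordinate of a smooth hard function by a nearly nonsmooth maximum of order $1/\theta$ coordinates, and show that (1.2) survives. Auxiliary symbols introduced below are local to this section.

### 3.1. The construction

Let $X_1,X_2,\dots$ be independent random variables with an even $C^\infty$ density that is bounded by $2$ and supported in $[-\frac12,\frac12]$. For a vector $r$ of positive widths, define

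$$S_r(u)=\mathbb E\max_i\,(u_i+r_iX_i).$$

We write $S_\nu$ when all widths equal $\nu$. An index $i$ is *inactive* at $u$ if $u_i+r_i/2<u_l-r_l/2$ for some $l$, and *active* otherwise.

**Lemma 3.1.** *The function $S_r$ is convex and $C^\infty$, and its gradient is a probability vector. It satisfies $\max_iu_i\le S_r(u)\le\max_i(u_i+r_i/2)$. Deleting indices that are inactive at $u$ does not change $S_r$ near $u$. Moreover, for every $v$ and every $t\in\mathbb R$,*

$$v^\top\nabla^2S_r(u)\,v\le4\sum_{i\ \mathrm{active}}(v_i-t)^2/r_i.\tag{3.1}$$

**Proof.** $S_r$ is a mollification of the maximum, and $\partial_iS_r$ is the probability that index $i$ attains it. The lower bound on $S_r$ is Jensen's inequality. The upper bound and the statement on inactive indices follow from $|X_i|\le1/2$.

The probability $\partial_iS_r$ is $(2/r_i)$-Lipschitz in $u_i$ and nonincreasing in the other variables, and these probabilities sum to one. So the Hessian has nonpositive off-diagonal entries and zero row sums. Such a matrix annihilates constant vectors and is bounded above by twice its diagonal. Its rows for inactive indices vanish, which gives (3.1). □

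By scaling $f$ we may take $\sigma=1$. Put

$$h=8/\sqrt\Lambda\le\tfrac14,\qquad q=1-2h,\qquad m=\max\{1,\lfloor1/(200\theta)\rfloor\}\ge1/(400\theta).$$

Take orthonormal vectors $e_{ij}$, with $1\le i\le K$ and $1\le j\le m$, and write $x_{ij}=e_{ij}^\top x$. The vectors with first index $i$ form *block* $i$. Define

$$t_i=\frac h{\sqrt m}\sum_{l=i}^K\sum_{j=1}^mq^le_{lj},\qquad c_i=\frac{hq^{2i}}4,\qquad r_i=hc_i,\qquad\nu=\frac{r_K^2}{16m^5},$$

and

$$U_i(x)=q^i\,S_\nu\Bigl(\bigl(\sqrt m\,x_{ij}+2(m-j)\nu\bigr)_{j=1}^m\Bigr)-t_i^\top x+c_i,$$

$$f(x)=\tfrac12\|x+t_1\|^2+S_{(r_1,\dots,r_{K+1})}\bigl(U_1(x),\dots,U_K(x),0\bigr).\tag{3.2}$$

The function $f$ is $C^\infty$ and 1-strongly convex. We have $c_i\ge4r_i$ and $2m\nu<r_K$. A geometric sum and Young's convolution inequality give

$$\|t_i\|^2\le2c_i,\qquad\sum_{i=1}^Kq^{-2i}(t_i^\top v)^2\le\Bigl(\frac h{1-q}\Bigr)^2\|v\|^2=\frac{\|v\|^2}4.\tag{3.3}$$

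**Lemma 3.2.** *The function (3.2) has minimizer $x^*=-t_1$, satisfies $\|g(0)\|\le2\sqrt m$, and satisfies (1.2) on $\mathbb R^n$. If $m=1$, then $H\preceq\Lambda I$.*

**Proof.** Fix $x$ and put $d=x+t_1$. Let $\mathcal I$ be the set of indices $i\le K$ that are active in the outer maximum. Let $\mathcal A_i$ be the active set of the maximum in $U_i$.

For $j\in\mathcal A_i$, the inner smoothed maximum is at most $\sqrt m\,x_{ij}+2m\nu$. Substituting $x=d-t_1$ and using (3.3), we get

$$U_i(x)\le q^i\sqrt m\,d_{ij}-t_i^\top d-c_i+2m\nu.$$

For $i\in\mathcal I$, comparison with the last entry of the outer maximum gives $U_i(x)\ge-r_i$. Hence

$$q^i\sqrt m\,d_{ij}\ge t_i^\top d+2r_i\qquad(i\in\mathcal I,\ j\in\mathcal A_i).\tag{3.4}$$

In particular, $\mathcal I\ne\emptyset$ implies $\|d\|\ge r_K/\sqrt m$. If $\mathcal I=\emptyset$, then $g(x)=d$ and $H(x)=I$, so (1.2) holds. This also shows that $x^*=-t_1$. From now on we assume $\mathcal I\neq\emptyset$.

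Let $\pi$ be the gradient of the outer maximum, so that $g=d+\sum_{i\in\mathcal I}\pi_i\nabla U_i$. Define

$$P^2=\sum_{i\in\mathcal I}(q^i\pi_i)^2,\qquad\mathcal N(v)^2=\sum_{i\in\mathcal I}q^{-2i}(\nabla U_i^\top v)^2.$$

The number $(\nabla U_i+t_i)^\top v$ is a convex combination of the numbers $q^i\sqrt m\,v_{ij}$ with $j\in\mathcal A_i$. By (3.3), $\mathcal N(v)\le\frac32\sqrt m\|v\|$, and consequently

$$\|g\|\le\|d\|+\tfrac32\sqrt m\,P.\tag{3.5}$$

Since $P\le1$ and $\|t_1\|\le1/2$, we get $\|g(0)\|\le2\sqrt m$.

By (3.1) with $t=0$,

$$v^\top Hv\le\|v\|^2+\frac\Lambda4\mathcal N(v)^2+E(v),\qquad E(v)=\sum_{i\in\mathcal I}\pi_i\,v^\top\nabla^2U_i\,v.$$

If $m=1$, then $E=0$ and $H\preceq(1+9\Lambda/16)I\preceq\Lambda I$, which gives (1.2).

Suppose now that $m\ge2$, so that $\theta\le1/(200m)$. Put $Q=g^\top(I+H/\Lambda)^{-1}g$. By the Cauchy–Schwarz inequality, every $v$ satisfies

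$$(g^\top v)^2\le Q\,\bigl(2\|v\|^2+\tfrac14\mathcal N(v)^2+E(v)\bigr).\tag{3.6}$$

Let $d^-=\sum_{i,j}\min\{d_{ij},0\}\,e_{ij}$. For $v=d$ and for $v=d^-$, the numbers $\sqrt m\,v_{ij}$ with $j\in\mathcal A_i$ differ by at most $2m\nu$. So (3.1) gives $E(v)\le16m^3\nu\le\|d\|^2/m$ for both vectors. We apply (3.6) three times.

First take $v=d$. Strong convexity gives $g^\top d\ge\|d\|^2$, and the last factor in (3.6) is at most $4m\|d\|^2$. Hence

$$\|d\|^2\le4mQ.$$

Next take $v=d^-$. The coordinates of $t_i$ are nonnegative, so (3.4) implies $t_i^\top d^-\le q^i\sqrt m\,d^-_{ij}\le0$ for $i\in\mathcal I$ and $j\in\mathcal A_i$. Thus $0\le\nabla U_i^\top d^-\le|t_i^\top d^-|$. It follows that $g^\top d^-\ge\|d^-\|^2$ and, by (3.3), that $\mathcal N(d^-)\le\|d^-\|/2$. Now (3.6) gives $\|d^-\|^4\le Q(3\|d^-\|^2+4Q)$, that is,

$$\|d^-\|\le2\sqrt Q.$$

Finally take $v=m^{-1/2}\sum_{i\in\mathcal I}q^i\pi_i\sum_{j\in\mathcal A_i}e_{ij}$. Then $\|v\|\le P$, and $E(v)=0$ by (3.1). Also $q^{-i}\nabla U_i^\top v=q^i\pi_i-q^{-i}t_i^\top v$. By (3.3), and because $v$ has nonnegative coordinates,

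$$\mathcal N(v)\le\tfrac32P,\qquad g^\top v\ge\tfrac12P^2-\|d^-\|P.$$

On the other hand, (3.6) gives $g^\top v\le2P\sqrt Q$. Hence $P\le8\sqrt Q$.

Inserting these estimates in (3.5), we obtain $\|g\|\le14\sqrt{mQ}$. Therefore $Q\ge\|g\|^2/(196m)\ge\theta\|g\|^2$. □

The next lemma shows that a query reveals at most one new vector. Pairs $(i,j)$ are ordered lexicographically.

**Lemma 3.3.** *Suppose that $x_{ij}=0$ for all $(i,j)\ge(i_0,j_0)$. Then, near $x$, the function $f$ is determined by the vectors $e_{ij}$ with $(i,j)\le(i_0,j_0)$.*

**Proof.** In block $i_0$, the entries with $j>j_0$ lie at least $2\nu$ below entry $j_0$, so they are inactive.

Let $\mu=\max_j\sqrt m\,x_{i_0j}\ge0$. Then $t_{i_0}^\top x\le hq^{i_0}\mu$, and so $U_{i_0}(x)\ge c_{i_0}$. Every later entry of the outer maximum is at most $q^2c_{i_0}+2m\nu$. The difference is at least $2r_{i_0}-2m\nu>r_{i_0}$, so these entries are inactive too.

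Delete all these entries, and write $\frac12\|x+t_1\|^2=\frac12\|x\|^2+\frac12\|t_1\|^2+t_1^\top x$. The number $\|t_1\|$ does not depend on the choice of the vectors. The term $t_1^\top x$ can be moved inside the outer maximum. There it turns $-t_i^\top x$ into $(t_1-t_i)^\top x$, which involves only the blocks before $i$. □

### 3.2. Proof of Theorem 3.1

Let $N\ge1$ be the number of queries in the statement. Since $q\ge\exp(-4h)$ and $4hN/m\le\frac12\log(1/\varepsilon)$, we have $q^{N/m}\ge\sqrt\varepsilon$. Choose a positive integer $k$ with $\varepsilon^{k/2}<hq^2/(2\sqrt m)$. Let $K=\lceil kN/m\rceil+1$ and $n\ge2Km$.

Suppose that some method, for every function (3.2) and every starting point, reduces the gradient norm by the factor $\varepsilon$ within $N$ queries. Start it at $0$ and run it $k$ times, restarting each time from the best point found. The resulting method reaches $\|g\|\le\varepsilon^k\|g(0)\|$ within $kN$ queries.

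We choose the vectors $e_{ij}$ in lexicographic order as the queries arrive. After the $l$th query, take the $l$th vector orthogonal to the earlier vectors and to the first $l$ query points. After the last query, complete the family with vectors orthogonal to all query points. The dimension allows these choices. By Lemma 3.3, each answer depends only on vectors already chosen, so all answers agree with the final function $f$.

Since $kN\le(K-1)m$, every query point $x$ is orthogonal to block $K$. By strong convexity and Lemma 3.2,

$$\|g(x)\|\ge\|x-x^*\|\ge hq^K\ge hq^2\varepsilon^{k/2}>2\sqrt m\,\varepsilon^k\ge\varepsilon^k\|g(0)\|.$$

This is a contradiction. By Lemma 3.2, the functions (3.2) have all the properties required in the statement. □

## 4. Conclusions and future work

For strongly convex $C^2$ functions, DWGM has an extension with a fixed cost per iteration that converges q-linearly and agrees with the original method on quadratics. Its accelerated complexity depends on the Hessian through the scalar condition (1.2), imposed on a ball around the minimizer. In the range $\varepsilon\le\theta\le1/2$ and $\Lambda\ge1024\sigma$, and with $T_0=1/\Lambda$, the bound has the optimal order among deterministic methods in large dimension.

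The contribution is theoretical, and we report no experiments. The constants in Algorithm 1 are far too conservative for computation, and $\mathcal B$ is much larger than the initial level set of the gradient norm. Reducing both is a natural next step. We also do not know whether the term $\log(1/\theta)$ is necessary when $\varepsilon>\theta$, or whether one method can attain the bound of Theorem 2.2(ii) for all $\theta$ at once.

## References

[1] R. Andreani, H. Oviedo, M. Raydan, L.D. Secchin, An extended delayed weighted gradient algorithm for solving strongly convex optimization problems, J. Comput. Appl. Math. 416 (2022) 114525.

[2] H. Oviedo, A delayed weighted gradient method for strictly convex quadratic minimization, Comput. Optim. Appl. 74 (2019) 729–746.

[3] R. Andreani, M. Raydan, Properties of the delayed weighted gradient method, Comput. Optim. Appl. 78 (2021) 167–180.

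[4] H. Lara, R. Aleixo, H. Oviedo, Delayed weighted gradient method with simultaneous step-sizes for strongly convex optimization, Comput. Optim. Appl. 89 (2024).

[5] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

[6] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[7] S. Karimi, S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, Math. Program. Comput. 16 (2024).

[8] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, arXiv:2306.01264.

[9] D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, S.U. Stich, Optimizing $(L_0,L_1)$-smooth functions by gradient methods, arXiv:2410.10800.

[10] A. Tyurin, Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness, arXiv:2508.06884.

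[11] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin, Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness, arXiv:2610.21461.

[12] L. Jiang, K. Tang, Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.

[13] A. Mishkin, A. Khaled, Y. Wang, A. Defazio, R.M. Gower, Directional smoothness and gradient methods: convergence and adaptivity, in: Advances in Neural Information Processing Systems, 2024.

[14] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[15] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092–1125.

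[16] D. Kim, J.A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021) 192–219.

[17] J. Lee, C. Park, E.K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, in: Advances in Neural Information Processing Systems, 2021.

[18] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal–dual accelerated gradient methods with small-dimensional relaxation oracle, Optim. Methods Softw. 36 (2021) 773–810.

[19] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.

[20] S. Vaswani, F. Bach, M. Schmidt, Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron, in: Proceedings of AISTATS, 2019.

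[21] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[22] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[23] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, J. Complexity 68 (2022).

[24] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.
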